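# Minimax Out-of-Sample Regret in Linear-Quadratic Control Under Schatten-Norm Covariance Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a finite-horizon linear-quadratic controller can be learned from $N$ disturbance trajectories with unknown temporal correlations. The disturbance is zero-mean Gaussian. Its covariance lies in a Schatten-norm ball around a known nominal value, normalized to the identity, and is at least half that value. We bound the minimax out-of-sample regret over all causal policies, including nonlinear and adaptive ones, by one explicit functional of the system. The upper bound evaluates it on the whole horizon and the lower bound on the second half, both with absolute constants. For stabilizable time-invariant systems with positive definite stage costs, this gives the minimax rate for every horizon, sample size, radius, and Schatten order. Once $N$ exceeds a fixed multiple of the trajectory dimension, one eigenvalue-thresholding controller attains this rate for all orders and all radii above the sampling error. In contrast, Schatten-norm robust controllers centered at the sample covariance can miss it by a factor polynomial in the horizon, even with oracle tuning.

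## 1. Introduction

A controller that knows how disturbances are correlated over time can anticipate them. In practice these correlations are estimated from recorded trajectories, and the number of unknowns grows quadratically with the horizon. A learned controller is then judged by its out-of-sample, or *ex-ante*, regret. This is its expected cost minus that of the best causal controller that knows the distribution.

Distributionally robust control guards against estimation error by optimizing over an ambiguity set. Building on regret-optimal control (Sabag et al., 2021; Goel and Hassibi, 2023), Al Taha et al. (2023) minimize the worst-case expected *ex-post* regret, measured against a clairvoyant controller, over a Wasserstein ball. Al Taha and Bitar (2025) use a Schatten-norm ball of covariances instead and obtain a regularized linear-quadratic problem. Their experiments center the ball at the sample covariance and report ex-ante regret at the best radius in hindsight. This leaves open how small the ex-ante regret can be, and whether any choice of norm and radius achieves it.

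Ex-ante regret has been studied under ambiguity about the laws of individual stages (Fiechtner and Blanchet, 2026a,b; see also arXiv:2612.17705). For temporally correlated noise, Nylöf et al. (2026) prove that affine policies minimize worst-case cost over a Wasserstein ball, and assess out-of-sample performance numerically. To our knowledge, minimax rates for learning a controller under unknown temporal correlations have not been established.

Our analysis draws on high-dimensional statistics. The advantage of thresholding over linear shrinkage on $\ell_p$ balls is due to Donoho and Johnstone (1994). Matrix analogues appear in Rohde and Tsybakov (2011), Koltchinskii et al. (2011), and Donoho et al. (2018). The control problem differs in three ways. Its loss depends on the covariance through nested regressions determined by the system, the covariance may have arbitrarily large eigenvalues, and a policy can keep learning while it acts.

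**Main Contributions:** All results concern zero-mean Gaussian disturbances whose covariance is at least half of a known nominal covariance.

1. Theorem 1 bounds the minimax ex-ante regret above and below, with absolute constants, for every system. The lower bound uses the second half of the horizon and applies to all causal policies. Corollary 2 gives matching rates for stabilizable time-invariant systems with positive definite stage costs.
2. Two controllers attain the upper bound. With few samples or a very small radius, it suffices to solve an ex-post robust problem centered at the nominal covariance. Otherwise, it suffices to threshold the sample eigenvalues, which requires neither the radius nor the Schatten order (Theorem 4).
3. Theorem 5 gives a scalar system on which sample-centered Schatten-norm controllers have regret at least of order $T^2/N$, however they are tuned. The thresholded controller has regret $O(T^3/N^2)$. Here $T$ is the horizon, and $N$ lies between a fixed multiple of $T$ and $T^2$.

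**Paper Organization:** Sec. 2 sets up the problem, and Sec. 3 states the minimax bounds. Sec. 4 constructs the controllers, Sec. 5 compares them with sample-centered designs, and Sec. 6 concludes. All proofs are in App. A.

**Notation and Terminology:** The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros. Their $\ell_p$ norm is the Schatten norm $\|X\|_p$, so $\|X\|_2$ is the Frobenius norm. We write $|x|$ for the Euclidean norm and $\langle X,Y\rangle:=\operatorname{Tr}(XY^\top)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2. Problem Formulation

Following Al Taha and Bitar (2025), consider the known, fully observed system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^{n_x}$. Let $w:=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^n$, where $n:=n_x(T+1)$. The stacked trajectories satisfy $x=Fu+Gw$. The cost is $J(u,w):=x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$.

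An input is *causal* if $u_t$ depends on $w$ only through its first $n_x(t+1)$ coordinates. The space $\mathcal L$ of causal linear gains is closed under right multiplication by lower triangular matrices.

Factor $R+F^\top QF=W^\top W$ with $W$ block lower triangular. The clairvoyant input is $K^ow$, where $K^o:=-(W^\top W)^{-1}F^\top QG$. Write $WK^o=H_c+H$ with $H_c\in\mathcal L$ and $H\perp\mathcal L$, and put $v:=Wu-H_cw$. Then $v$ is causal exactly when $u$ is, and completing the square gives
$$J(u,w)-J(K^ow,w)=|v-Hw|^2. \tag{1}$$
The system therefore enters only through $H$. We identify a linear controller with the gain $Z\in\mathcal L$ for which $v=Zw$. For $\Sigma\succ0$, the optimal gain is
$$Z_\Sigma:=\operatorname*{argmin}_{Z\in\mathcal L}\operatorname{Tr}\big((Z-H)\Sigma(Z-H)^\top\big).$$
In particular, $Z_I=0$. For stagewise costs, this is the linear-quadratic regulator.

### 2.1. Out-of-Sample Regret

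Let $w,w^{(1)},\dots,w^{(N)}$ be independent with law $\mathcal N(0,\Sigma)$, where $N\ge0$. A *policy* $\phi$ is any measurable rule that is causal in $w$. It may use the training trajectories $w^{(i)}$ and an independent random seed.

Its ex-ante regret $\mathcal R(\phi,\Sigma)$ is its expected cost minus the least expected cost of a causal controller that knows $\Sigma$. Since $(Z_\Sigma w)_t$ is the conditional mean of $(Hw)_t$ at time $t$, (1) gives
$$\mathcal R(\phi,\Sigma)=\mathbb E|v-Z_\Sigma w|^2. \tag{2}$$
For a fixed gain, $\mathcal R(Z,\Sigma)=\|(Z-Z_\Sigma)\Sigma^{1/2}\|_2^2$.

### 2.2. Ambiguity Set

For $p\in[1,\infty]$ and $r\ge0$, define
$$\mathcal S_p(r):=\{\Sigma:\ \|\Sigma-I\|_p\le r,\ \Sigma\succeq I/2\},\qquad \mathcal R^\star:=\inf_\phi\sup_{\Sigma\in\mathcal S_p(r)}\mathcal R(\phi,\Sigma).$$

**Remark 1 (Scope of the Model).** No stationarity or decay of correlations is assumed. The floor $\Sigma\succeq I/2$ is automatic for $r\le1/2$ and is an additional assumption otherwise. A general nominal covariance $L_0L_0^\top\succ0$, with $L_0$ lower triangular, reduces to $I$ under the causal substitution $w\mapsto L_0^{-1}w$. Theorem 1 then applies with $GL_0$ in place of $G$, and the ball constrains the relative error $L_0^{-1}\Sigma L_0^{-\top}-I$.

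## 3. Minimax Regret

### 3.1. Upper and Lower Bounds

The sample size enters through
$$\varepsilon:=\frac{n}{n+N}.$$
Our bound has two terms. The first measures the value of correlations that the data cannot resolve:
$$\alpha(H):=\max_{e\ge0,\ \|e\|_p\le r}\ \sum_j\sigma_j(H)^2\min\{e_j^2,\varepsilon\}.$$

The second accounts for large eigenvalues of $\Sigma$. Set $\mathcal U:=\{0\}$ if $r<1$, and otherwise
$$\mathcal U:=\{\Lambda\succeq0:\ \|\Lambda\|_p\le r,\ \operatorname{Tr}\Lambda\le r^p\},$$
with the trace constraint omitted for $p=\infty$. Define
$$b(Z,\Lambda):=\|Z\|_2^2+\operatorname{Tr}\big((Z-H)\Lambda(Z-H)^\top\big),\qquad \beta(H):=\min_{Z\in\mathcal L}\max_{\Lambda\in\mathcal U}b(Z,\Lambda). \tag{3}$$
Because $H\perp\mathcal L$, the number $\beta(H)$ is the minimax ex-post regret of linear controllers over the covariances $I+\mathcal U$, minus its nominal value $\|H\|_2^2$. Finally, let
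$$\Psi(H):=\alpha(H)+\varepsilon\beta(H).$$

Put $\tau:=\lfloor T/2\rfloor$. Let $H'$ be the submatrix of $H$ with block rows $t\ge\tau$ and columns $w_\tau,\dots,w_{T-1}$. We define $\Psi(H')$ using the corresponding submatrices of causal gains and the same $\varepsilon$, $p$, and $r$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every system in Sec. 2 and all $T\ge1$, $N\ge0$, $p\in[1,\infty]$, and $r\ge0$,*
$$c\,\Psi(H')\le\mathcal R^\star\le C\,\Psi(H).$$

For the lower bound, we let the first half of the disturbance carry a weak advance signal about the second half. A controller that knows $\Sigma$ can read this signal, but $N$ trajectories do not suffice to learn how it is encoded. For a general time-varying system the two bounds need not match, since the cost may be concentrated in the first few stages.

### 3.2. Time-Invariant Systems

**Corollary 2.** *Let $A_t=A$, $B_t=B$, $Q=I\otimes Q_0$, and $R=I\otimes R_0$.*

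*(i) With subscripts denoting the horizon, $c\,\mathcal R_T^\star\le\Psi(H_T)\le C\,\mathcal R_{2T}^\star$ for absolute constants $c,C$.*

*(ii) If, in addition, $(A,B)$ is stabilizable, $B\ne0$, and $Q_0\succ0$, then*
$$\mathcal R^\star\asymp\begin{cases}\min\{r^2,\ r^p\varepsilon^{1-p/2},\ n\varepsilon\},& r\le n^{1/p},\ p\le2,\\[2pt] \min\{r^2n^{1-2/p},\ n\varepsilon\},& r\le n^{1/p},\ p\ge2,\\[2pt] \varepsilon\,r\,n^{1-1/p},& r\ge n^{1/p}.\end{cases} \tag{4}$$
*The implied constants depend only on $(A,B,Q_0,R_0)$.*

For the systems in (ii), $N=O(n)$ trajectories improve the minimax regret by at most a constant factor. For a spectral-norm ball with $r\le1$, a larger improvement requires $N$ of order at least $n/r^2$. For $p<2$, there is an intermediate regime in which regret decays as $N^{-(1-p/2)}$.

## 4. Controllers Attaining the Upper Bound

For $\Sigma\succeq I/2$, write $e_j:=\sigma_j(\Sigma-I)$. Let $\Lambda_\Sigma$ be the spectral part of $\Sigma-I$ with eigenvalues greater than one. If $\Sigma\in\mathcal S_p(r)$, then $\Lambda_\Sigma\in\mathcal U$, because $\lambda\le\lambda^p$ for $\lambda>1$.

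### 4.1. The Robust Controller

The next lemma bounds ex-ante regret by the ex-post objective in (3).

**Lemma 3.** *For every $Z\in\mathcal L$ and $\Sigma\succeq I/2$,*
$$\mathcal R(Z,\Sigma)\le12\,b(Z,\Lambda_\Sigma)+8\sum_j\sigma_j(H)^2\min\{e_j^2,1\}.$$

We call the minimizer in (3) the *robust controller*. For $p=1$ and $r\ge1$, it is the nuclear-norm controller of Al Taha and Bitar (2025), centered at the nominal covariance. For $p=\infty$ or $r<1$, it is $Z=0$.

By Lemma 3, the robust controller attains the upper bound in Theorem 1 in two cases. If $N<784n$, then $\varepsilon>1/785$. If $N\ge784n$ and $r\le\sqrt\varepsilon$, then $\beta(H)=0$ and every $e_j^2\le\varepsilon$.

### 4.2. The Thresholded Controller

Suppose that $N\ge784n$, and set $\eta:=7\sqrt{n/N}\le1/4$. The *thresholded controller* $\phi_{\rm thr}$ is computed in three steps.

1. Form $\widehat\Sigma:=N^{-1}\sum_iw^{(i)}w^{(i)\top}$.
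2. Replace every eigenvalue of $\widehat\Sigma$ in $[1-2\eta,1+2\eta]$ by $1$, keeping the eigenvectors. Call the result $\widetilde\Sigma$.
3. Apply the gain $Z_{\widetilde\Sigma}$.

**Theorem 4.** *If $N\ge784n$, then for every system and every $\Sigma\succeq I/2$,*
$$\mathcal R(\phi_{\rm thr},\Sigma)\le C\Big(\sum_j\sigma_j(H)^2\min\{e_j^2,\varepsilon\}+\varepsilon\,\sigma_1(H)^2+\varepsilon\min_{Z\in\mathcal L}b(Z,\Lambda_\Sigma)\Big).$$

When $r\ge\sqrt\varepsilon$, we have $\varepsilon\sigma_1(H)^2\le\alpha(H)$. The same controller thus attains the upper bound in Theorem 1 for all $p$ and all $r\ge\sqrt\varepsilon$. It requires one eigendecomposition and one linear-quadratic solve. We have not optimized the numerical constants.

## 5. Comparison with Sample-Centered Controllers

With nominal mean zero and nominal covariance $\widehat\Sigma$, the controllers of Al Taha and Bitar (2025) solve
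$$\min_{Z\in\mathcal L}\ \operatorname{Tr}\big((Z-H)\widehat\Sigma(Z-H)^\top\big)+r_1\|Z-H\|_\infty^2+r_2\|Z-H\|_{2q}^2. \tag{5}$$
Here $r_1,r_2\ge0$ are their mean and covariance radii, and $q\in[1,\infty]$ is dual to their Schatten order. Sample average approximation is the case $r_1=r_2=0$.

**Theorem 5.** *Consider the scalar system $x_{t+1}=u_t+w_t$ with $Q=I$ and $R=I$. There is an absolute constant $C_1$ with the following property. If $C_1T\le N\le T^2$ and $k:=\lfloor T^2/N\rfloor$, then there is $\Sigma\in\mathcal S_1(k)$ such that*
$$\mathcal R(\phi,\Sigma)\ge c\,\frac{T^2}{N}$$
*for every policy $\phi$ that applies a solution of (5). This holds even if $(q,r_1,r_2)$ depends on both $\Sigma$ and the training data. In contrast,*
$$\mathcal R(\phi_{\rm thr},\Sigma)\le C\,\frac{T^3}{N^2},\qquad \sup_{\Sigma'\in\mathcal S_1(k)}\mathcal R(\phi_{\rm thr},\Sigma')\le C\,\frac{T^{5/2}}{N^{3/2}}.$$

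Oracle-tuned solutions of (5) therefore lose a factor of order at least $N/T$ at this covariance, and at least $\sqrt{N/T}$ in the minimax sense. In this example, the penalties in (5) charge more for a few strong correlations than for many weak, spurious ones. They cannot remove the sampling noise without also removing part of the signal.

## 6. Conclusion

For Gaussian disturbances with a covariance floor, we have determined the minimax out-of-sample regret over Schatten-norm balls for stabilizable time-invariant systems with positive definite stage costs. Ex-post robust control around the nominal model is rate-optimal when data are scarce. With more data, thresholding is rate-optimal above the sampling error and needs no radius selection. Matching bounds for all time-varying systems, and rates without the covariance floor, remain open.

# Supplementary Material

## Appendix A. Deferred Proofs

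We repeatedly use von Neumann's inequality $\|XY\|_2^2\le\sum_j\sigma_j(X)^2\sigma_j(Y)^2$.

We also use the following bounds for an $a\times a'$ standard Gaussian matrix $X$ with $a\ge a'$ (Davidson and Szarek, 2001). First, $\mathbb E\|X\|_\infty\le\sqrt a+\sqrt{a'}$. Second, with probability at least $1-2e^{-t^2/2}$, its $a'$ singular values lie within $\sqrt{a'}+t$ of $\sqrt a$. In particular, $\mathbb E\|X\|_\infty^2\le C(a+a')$.

For $N\ge784n$, it follows that $\zeta:=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_\infty$ satisfies
$$\mathbb P(\zeta>\eta)\le2e^{-2n},\qquad(\mathbb E\zeta^8)^{1/8}\le C\sqrt\varepsilon. \tag{6}$$

### A.1. Proof of Lemma 3

Put $\Delta:=Z-H$ and $E:=\Sigma-I$. The regret $\mathcal R(Z,\Sigma)$ is the squared norm of the orthogonal projection of $\Delta\Sigma^{1/2}$ onto $\mathcal L\Sigma^{1/2}$. The matrix $H\Sigma^{-1/2}$ is orthogonal to this subspace. Hence
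$$\mathcal R(Z,\Sigma)\le\|\Delta\Sigma^{1/2}+H\Sigma^{-1/2}\|_2^2=\|(Z+\Delta E)\Sigma^{-1/2}\|_2^2\le4\|Z\|_2^2+2\operatorname{Tr}(\Delta E^2\Sigma^{-1}\Delta^\top).$$

Let $E_0:=E-\Lambda_\Sigma$, so that $\sigma_j(E_0)\le\min\{e_j,1\}$. The function $x^2/(1+x)$ is at most $x$ for $x>1$, and at most $2x^2$ on $[-1/2,1]$. Thus $E^2\Sigma^{-1}\preceq\Lambda_\Sigma+2E_0^2$. The claim follows from
$$\|\Delta E_0\|_2^2\le2\|Z\|_2^2+2\sum_j\sigma_j(H)^2\min\{e_j^2,1\}.\qquad\blacksquare$$

### A.2. Proof of Theorem 4

Write $\Delta_\Sigma:=Z_\Sigma-H$ and $\Phi:=\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I$. Let $Z$ minimize $b(\cdot,\Lambda_\Sigma)$, let $b_0$ be the minimum, and put $\Delta:=Z-H$.

**(Step 1) A perturbation bound.** Set $Y:=Z_{\widetilde\Sigma}-Z_\Sigma\in\mathcal L$. Optimality gives $\langle(\Delta_\Sigma+Y)\widetilde\Sigma,Y\rangle=0$ and $\langle\Delta_\Sigma\Sigma,Y\rangle=0$. Therefore
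$$\operatorname{Tr}(Y\widetilde\Sigma Y^\top)=-\langle\Delta_\Sigma\Sigma^{1/2}\Phi,\ Y\Sigma^{1/2}\rangle.$$
Thresholding changes only eigenvalues in $[1/2,3/2]$, and by at most $2\eta$. Hence $\widetilde\Sigma\succeq\frac23\widehat\Sigma$ and $\pm(\widetilde\Sigma-\widehat\Sigma)\preceq4\eta\widehat\Sigma$. With $\lambda:=\lambda_{\min}(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})$, these facts and the Cauchy–Schwarz inequality give
$$\mathcal R(Z_{\widetilde\Sigma},\Sigma)\le\frac{9}{4\lambda^2}\|\Delta_\Sigma\Sigma^{1/2}\Phi\|_2^2,\qquad\|\Phi\|_\infty\le2\zeta+4\eta. \tag{7}$$

**(Step 2) Singular values of the error.** Suppose that $\zeta\le\eta$, so that $\lambda\ge3/4$ and $\|\Phi\|_\infty\le6\eta$. Let $\ell:=\#\{j:e_j>\eta/2\}$.

Each ordered eigenvalue of $\widehat\Sigma$ is within a factor $1\pm\eta$ of the corresponding eigenvalue of $\Sigma$. At least $n-\ell$ eigenvalues are therefore reset, and $\operatorname{rank}(\widetilde\Sigma-I)\le\ell$.

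Up to a matrix of rank at most $2\ell$, the difference $\Sigma-\widetilde\Sigma$ thus equals the spectral part of $\Sigma-I$ in $[-\eta/2,\eta/2]$. This gives $\sigma_{2\ell+i}(\Phi)\le2e_{\ell+i}$ for $i\ge1$. Together with $\|\Phi\|_\infty\le6\eta$, it yields
$$\sigma_j(\Phi)\le12\min\{\eta,e_{\lceil j/2\rceil}\}\qquad\text{for all }j.$$

Let $\omega_j:=\min\{e_j^2/\varepsilon,1\}$. For $P\succeq0$, define $\|P\|_\omega:=\sum_j\omega_j\sigma_j(P)$. This is a nonnegative combination of Ky Fan norms, so it is monotone and subadditive. It is also at most $\operatorname{Tr}P$. Pairing the indices $2j-1$ and $2j$ in von Neumann's inequality, we obtain from (7)
$$\mathcal R(Z_{\widetilde\Sigma},\Sigma)\le C\varepsilon\,\|\Delta_\Sigma\Sigma\Delta_\Sigma^\top\|_\omega.$$

**(Step 3) Removing the dependence on $Z_\Sigma$.** Since $\Delta_\Sigma=\Delta-(Z-Z_\Sigma)$ and $\Sigma\preceq2I+\Lambda_\Sigma$,
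$$\Delta_\Sigma\Sigma\Delta_\Sigma^\top\preceq8HH^\top+8ZZ^\top+2\Delta\Lambda_\Sigma\Delta^\top+2(Z-Z_\Sigma)\Sigma(Z-Z_\Sigma)^\top.$$
The last term has trace $2\mathcal R(Z,\Sigma)$. Lemma 3 and $\min\{e_j^2,1\}\le\omega_j$ now give
$$\|\Delta_\Sigma\Sigma\Delta_\Sigma^\top\|_\omega\le24\sum_j\omega_j\sigma_j(H)^2+32b_0.$$
This proves the required bound on the event $\zeta\le\eta$.

**(Step 4) The event $\zeta>\eta$.** Optimality of $Z_\Sigma$ gives
$$\|\Delta_\Sigma\Sigma^{1/2}\|_2^2\le\operatorname{Tr}(\Delta\Sigma\Delta^\top)\le2n\sigma_1(H)^2+2b_0.$$
Each diagonal entry of $(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})^{-1}$ has the law of $N/\chi^2_{N-n+1}$. Bounding $\lambda^{-1}$ by their sum gives $(\mathbb E\lambda^{-8})^{1/8}\le Cn$. By (6), (7), and Hölder's inequality with exponents $(4,4,2)$, this event contributes at most
$$Cn^2e^{-n}\varepsilon\big(n\sigma_1(H)^2+b_0\big)\le C\varepsilon\big(\sigma_1(H)^2+b_0\big).\qquad\blacksquare$$

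### A.3. Proof of Theorem 1

The upper bound follows from Lemma 3 and Theorem 4, as shown in Sec. 4. We prove the lower bound.

Throughout this subsection, $\mathcal L$, $\mathcal U$, $Z_S$, $b$, $\alpha$, and $\beta$ refer to $H'$. Split $w=(z,y)$, where $y:=(w_\tau,\dots,w_{T-1})\in\mathbb R^{n'}$ and $z\in\mathbb R^d$. The vector $z$ is known at time $\tau$, and $d\ge n/2\ge n'$.

**Lemma 6.** *Let $S\succeq I$ and $\Gamma$ be $n'\times n'$ matrices satisfying $\Gamma\Gamma^\top\preceq S$ and*
$$\|S-I\|_p+\frac{\sqrt\varepsilon}{3}\|\Gamma\|_p+\frac{\varepsilon}{36}\|\Gamma\Gamma^\top\|_p\le r. \tag{8}$$
*Then $\mathcal R^\star\ge c\,\varepsilon\|(Z_S-H')\Gamma\|_2^2$.*

*Proof.* For $\Theta\in\mathbb R^{n'\times d}$, let $\Sigma_\Theta$ be the covariance of $(z,y)$ when
$$y=\Gamma\Theta z+\xi,\qquad z\sim\mathcal N(0,I),\quad\xi\sim\mathcal N(0,S),$$
with $z$ and $\xi$ independent. Call $\Theta$ *admissible* if $\|\Theta\|_\infty\le\sqrt\varepsilon/6$.

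For admissible $\Theta$, condition (8) gives $\|\Sigma_\Theta-I\|_p\le r$. Moreover, the quadratic form of $\Sigma_\Theta^{-1}$ satisfies
$$|z|^2+|S^{-1/2}(y-\Gamma\Theta z)|^2\le|z|^2+(|y|+|z|/6)^2\le2(|z|^2+|y|^2).$$
Hence $\Sigma_\Theta\in\mathcal S_p(r)$.

Put $\Delta:=Z_S-H'$. From time $\tau$ onward, the optimal input under $\Sigma_\Theta$ is
$$H'\Gamma\Theta z+Z_S\xi=Z_Sy-\Delta\Gamma\Theta z.$$
By (2), the regret of any policy is at least the mean squared error of some estimator of $\Delta\Gamma\Theta z$. We allow this estimator to see all $N+1$ trajectories in full.

Give $\Theta$ independent $\mathcal N(0,s^2)$ entries, where $s^2:=\varepsilon/(576d)$. Then $\mathbb E\|\Theta\|_\infty\le\sqrt\varepsilon/12$, so $\Theta$ is admissible with probability at least $1/2$.

Condition on the seed and on $X:=[z,z^{(1)},\dots,z^{(N)}]$, both of which are independent of $\Theta$. Given the remaining observations, $\Theta$ is Gaussian with precision matrix
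$$s^{-2}I+XX^\top\otimes\Gamma^\top S^{-1}\Gamma\preceq(s^{-2}+\|X\|_\infty^2)I.$$
If $a_i^\top$ is row $i$ of $\Delta\Gamma$, the posterior variance $\nu_i$ of $a_i^\top\Theta z$ depends only on $X$ and satisfies
$$\nu_i\ge\frac{|a_i|^2|z|^2}{s^{-2}+\|X\|_\infty^2}.$$

By the bound on the Gaussian density, any estimator of this coordinate has error smaller than $\sqrt{\nu_i}/4$ with probability at most $1/4$. So, with conditional probability at least $1/4$, the matrix $\Theta$ is admissible and the squared error is at least $\nu_i/16$.

Summing over $i$, averaging over $X$, and applying the Cauchy–Schwarz inequality gives
$$\mathcal R^\star\ge\frac{\|\Delta\Gamma\|_2^2}{64}\cdot\frac{(\mathbb E|z|)^2}{s^{-2}+\mathbb E\|X\|_\infty^2}.$$
Here $(\mathbb E|z|)^2\ge d/2$. The denominator is at most $Cd/\varepsilon$, because $d\ge n/2$. $\blacksquare$

**(Step 1) The term $\alpha$.** Let $e\in\mathbb R^{n'}$ attain $\alpha$, and let $V$ be an orthogonal matrix of right singular vectors of $H'$. Take $S:=I$ and $\Gamma:=V\operatorname{diag}(\min\{e_j/\sqrt\varepsilon,1\})$. Then $\Gamma\Gamma^\top\preceq I$ and $\|\Gamma\Gamma^\top\|_p\le\|\Gamma\|_p\le r/\sqrt\varepsilon$, so (8) holds. Since $Z_I=0$, Lemma 6 gives
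$$\mathcal R^\star\ge c\,\alpha. \tag{9}$$
This completes the proof when $r<1$. From now on, assume $r\ge1$.

**(Step 2) Comparing $\beta$ with a problem without nominal noise.** Put $k:=\lfloor r^p\rfloor$, with $k:=\infty$ for $p=\infty$. Define
$$\kappa:=\sum_{j\le k}\sigma_j(H')^2,\qquad\gamma:=\min_{Z\in\mathcal L}\max_{\Lambda\in\mathcal U}\operatorname{Tr}\big((Z-H')\Lambda(Z-H')^\top\big).$$
Taking $e_j=1$ for $j\le\min\{k,n'\}$ shows that $\varepsilon\kappa\le\alpha$.

Split $H'=H_1+H_2$, where $H_1$ contains the $k$ leading singular components. Thus $\|H_1\|_2^2=\kappa$. Since $r^p\le2k$, every $\Lambda\succeq0$ that obeys the trace constraint of $\mathcal U$ satisfies
$$\operatorname{Tr}(H_2\Lambda H_2^\top)\le2\kappa,\qquad\text{and}\qquad\operatorname{Tr}(H'\Lambda H'^\top)\le2\kappa\ \text{ if also }\Lambda\preceq I. \tag{10}$$
Both statements are immediate for $p=\infty$. We claim that
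$$\beta\le36\gamma+24\kappa. \tag{11}$$
This is a simultaneous approximation bound in the spirit of Kaftal et al. (1992), and we prove it directly.

Fix $\Lambda\in\mathcal U$. Let $I+\Lambda=MM^\top$ be the Cholesky factorization, and put $Y:=M-I$. The diagonal entries of $M$ are at least one, so
$$\operatorname{Tr}(YY^\top)=\operatorname{Tr}\Lambda-2\operatorname{Tr}Y\le\operatorname{Tr}\Lambda.$$
Also, $\sigma_j(Y)\le1+\sqrt{1+\sigma_j(\Lambda)}$, which implies
$$\sigma_j(Y)^2\le2\sigma_j(\Lambda)+\min\{4,\sigma_j(Y)^2\}.$$
The sequence of minima has $\ell_p$ norm at most $4r$. This follows from the trace bound if $p<\infty$, and from $r\ge1$ if $p=\infty$. Therefore $YY^\top\in6\,\mathcal U$.

Let $Z_0$ attain $\gamma$, and set $Z:=Z_0YM^{-1}\in\mathcal L$. Then
$$(Z-H_1)M=(Z_0-H')Y+H_2Y-H_1.$$
By (10), the squared Frobenius norm of this matrix is at most $3(6\gamma+2\kappa+\kappa)$. Consequently,
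$$b(Z,\Lambda)\le2\|(Z-H_1)M\|_2^2+2\|H_1\|_2^2+2\operatorname{Tr}(H_2\Lambda H_2^\top)\le36\gamma+24\kappa.$$
Since $\mathcal U$ is convex and compact, the minimax theorem (Sion, 1958) gives $\beta=\max_\Lambda\min_Zb(Z,\Lambda)$. This proves (11).

**(Step 3) The term $\gamma$.** By the same minimax theorem, there is $\Lambda_0\in\mathcal U$ such that
$$\operatorname{Tr}\big((Z-H')\Lambda_0(Z-H')^\top\big)\ge\gamma\qquad\text{for every }Z\in\mathcal L.$$
Take $S:=I+\Lambda_0/2$ and $\Delta:=Z_S-H'$. The gain $Z_S$ minimizes $b(\cdot,\Lambda_0/2)$, so $\|Z_S\|_2^2\le\beta$.

Split $\Lambda_0=\Lambda_1+\Lambda_2$ spectrally, with $\Lambda_1$ containing the eigenvalues greater than $1/144$. By (10) and (11),
$$\operatorname{Tr}(\Delta\Lambda_2\Delta^\top)\le\frac{2\beta}{144}+4\kappa\le\frac\gamma2+5\kappa.$$
It follows that $\operatorname{Tr}(\Delta\Lambda_1\Delta^\top)\ge\gamma/2-5\kappa$.

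Let $\Gamma:=\Lambda_1^{1/2}/12$. Then $\Gamma\Gamma^\top\preceq S$ and $\Gamma\preceq\Lambda_1$. The left side of (8) is at most $r/2+r/3+r/36<r$, so Lemma 6 gives
$$\mathcal R^\star\ge c\,\varepsilon(\gamma/2-5\kappa).$$
Together with (9) and $\varepsilon\kappa\le\alpha$, this shows that $\alpha$, $\varepsilon\kappa$, and $\varepsilon\gamma$ are each at most $C\mathcal R^\star$. By (11), so is $\Psi(H')$. $\blacksquare$

### A.4. Proof of Corollary 2

Let $P_t$ be the Riccati matrices, with $P_T=Q_0$. Put
$$D_t:=R_0+B^\top P_{t+1}B,\qquad K_t:=D_t^{-1}B^\top P_{t+1}A,\qquad\bar A_t:=A-BK_t.$$
Backward completion of squares (see Goel and Hassibi, 2020) writes the left side of (1) as
$$\sum_t\Big|D_t^{1/2}(u_t+K_tx_t)+D_t^{-1/2}B^\top\sum_{s\ge t}\bar A_{t+1}^\top\cdots\bar A_s^\top P_{s+1}w_s\Big|^2.$$
The factor $W$ is unique up to a block diagonal orthogonal matrix, which does not affect $\Psi$. We may therefore take the block of $H$ in row $t$ and column $w_s$ to be
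$$-D_t^{-1/2}B^\top\bar A_{t+1}^\top\cdots\bar A_s^\top P_{s+1},\qquad s\ge t. \tag{12}$$

*Proof of (i):* The block (12) depends only on $T-t$ and $T-s$. Hence $H'_{2T}$ is $H_T$ with its zero $x_0$ columns deleted. This deletion leaves $\alpha$ unchanged. It also leaves $\beta$ unchanged, because zeroing those columns of $Z$ increases no singular value of $Z$ or of $Z-H$. Finally, $\Psi$ is nondecreasing in $\varepsilon$, and $\varepsilon$ is nondecreasing in $T$. The claim follows from Theorem 1.

*Proof of (ii):* Here constants may depend on the system. Stabilizability gives $Q_0\preceq P_t\preceq CI$. The Riccati equation then gives
$$\bar A_t^\top P_{t+1}\bar A_t\preceq P_t-Q_0\preceq(1-c)P_t.$$
The blocks (12) thus decay geometrically in $s-t$, so $\|H\|_\infty\le C$. The blocks with $s=t$ have norm at least $c$, so $\|H'\|_2^2\ge cn$. Consequently, $H'$ has at least $\lceil cn\rceil$ singular values that are at least $c$.

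It follows that $\alpha(H)$ and $\alpha(H')$ are both comparable to
$$a:=\max_{\|e\|_p\le r}\sum_{j\le n}\min\{e_j^2,\varepsilon\}.$$
For $p\ge2$, Hölder's inequality and a constant vector $e$ give $a=\min\{r^2n^{1-2/p},n\varepsilon\}$.

For $p\le2$, each of $r^2$, $r^p\varepsilon^{1-p/2}$, and $n\varepsilon$ is an upper bound on $a$. Their minimum is attained within a factor of two. Use one entry equal to $r$ if $r\le\sqrt\varepsilon$, and otherwise as many entries equal to $\sqrt\varepsilon$ as are feasible.

It remains to estimate $\beta$, which vanishes for $r<1$. Taking $Z=0$ gives $\beta(H)\le C\max_{\Lambda\in\mathcal U}\operatorname{Tr}\Lambda$. If $1\le r<n^{1/p}$, then $\varepsilon\beta(H)\le C\varepsilon r^p\le Ca$.

If $r\ge n^{1/p}$, then $\beta(H)\le Crn^{1-1/p}$ and $a\le\varepsilon rn^{1-1/p}$. In this case $rn^{-1/p}I\in\mathcal U$, so
$$\beta(H')\ge rn^{-1/p}\|H'\|_2^2\ge c\,rn^{1-1/p}.$$
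Theorem 1 now gives (4). $\blacksquare$

### A.5. Proof of Theorem 5

Index the coordinates of $w$ by $0,\dots,T$. After rescaling $v$, the ex-post regret is $\frac12|v-Hw|^2$ with $H=[\,0\ \ I_T\,]$. We omit the factor $\frac12$. We take $C_1$ large enough that $N\ge784n$ and $2k\le\tau$. Note that $k\le T^2/N\le2k$.

Let $\Sigma$ have unit diagonal, entries $1/2$ at $(2j,2j+1)$ and $(2j+1,2j)$ for $0\le j<k$, and zeros elsewhere. Then $\Sigma-I$ has $2k$ nonzero eigenvalues, each equal to $\pm1/2$, so $\Sigma\in\mathcal S_1(k)$. The gain $Z_\Sigma$ has entries $1/2$ at $(2j,2j)$ for $j<k$, and zeros elsewhere.

Theorem 4 gives $\mathcal R(\phi_{\rm thr},\Sigma)\le Ck\varepsilon$. Since $\min\{e^2,\varepsilon\}\le e\sqrt\varepsilon$, it also gives the bound $Ck\sqrt\varepsilon$ throughout $\mathcal S_1(k)$. These are the stated upper bounds. We turn to the lower bound.

**(Step 1) A gain made of sampling noise.** Let $\Xi\in\mathcal L$ have entries $\Xi_{ts}:=\widehat\Sigma_{t+1,s}$ for $s\le\tau\le t$, and zeros elsewhere. Each of these entries is a sample covariance of two independent standard normal variables. It has second moment $1/N$ and fourth moment at most $9/N^2$. Hence
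$$\mathbb E\|\Xi\|_2^2\ge k/4,\qquad\mathbb E\|\Xi\|_2^4\le9(\mathbb E\|\Xi\|_2^2)^2.$$

Put $\theta:=\|\widehat\Sigma-\Sigma\|_\infty$. By the Paley–Zygmund inequality, Markov's inequality, and (6), there is an absolute constant $C_2$ such that
$$\|\Xi\|_2^2\ge k/8\qquad\text{and}\qquad\theta\le C_2\sqrt{T/N}$$
hold together with probability at least $1/72$. We work on this event, which does not depend on $(q,r_1,r_2)$. Define
$$Y:=\frac{\sqrt k}{30}\,\frac{\Xi}{\|\Xi\|_2}.$$
The nonzero block of $\Xi$ is a block of $\widehat\Sigma-\Sigma$, so $\|\Xi\|_\infty\le\theta$. For $C_1$ large, we therefore have $\|Y\|_\infty\le1/15$ and $\|\widehat\Sigma\|_\infty\le2$.

Suppose that a solution $Z$ of (5) satisfies $\|Z-Z_\Sigma\|_2\le\delta\sqrt k$, where $\delta\le1/100$ is an absolute constant chosen below. We derive a contradiction.

**(Step 2) Every penalty is at most as large at $Y$ as at $Z$.** For $X\in\mathcal L$, put $M(X):=(X-H)(X-H)^\top$. Its trace is $T+\|X\|_2^2$. For finite $q\ge1$, define $f(x):=(1+x)^q-1-qx$. This function is nonnegative on $[-1,\infty)$ and nondecreasing on $[0,\infty)$, and
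$$\operatorname{Tr}M(X)^q=T+q\|X\|_2^2+\operatorname{Tr}f\big(M(X)-I\big). \tag{13}$$

The matrix $Z_\Sigma-H$ has $k$ orthogonal rows of norm $\sqrt5/2$. By Mirsky's inequality for singular values, at least $k/2$ eigenvalues of $M(Z)$ are at least $6/5$. Therefore
$$\operatorname{Tr}f(M(Z)-I)\ge\tfrac k2f(1/5).$$

On the other hand, $\|M(Y)-I\|_\infty\le1/5$ and $\|M(Y)-I\|_2^2\le k/100$. Taylor's formula reads
$$f(x)=q(q-1)x^2\int_0^1(1-s)(1+sx)^{q-2}\,ds.$$
For $|x|\le1/5$, we have $(1+sx)^{q-2}\le\frac32(1+s/5)^{q-2}$, and so $f(x)\le38x^2f(1/5)$. Thus
$$\operatorname{Tr}f(M(Y)-I)\le0.38\,k\,f(1/5).$$
Since also $\|Y\|_2\le\|Z\|_2$, (13) gives $\|Y-H\|_{2q}\le\|Z-H\|_{2q}$. The case $q=\infty$ follows by taking limits.

**(Step 3) Moving toward $Y$ lowers the empirical cost.** By convexity, neither penalty exceeds its value at $Z$ on the segment from $Z$ to $Y$. Optimality of $Z$ therefore requires
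$$\langle(Z-H)\widehat\Sigma,\ Y-Z\rangle\ge0.$$

Put $U:=Z-Z_\Sigma$ and $\Delta_\Sigma:=Z_\Sigma-H$. Since $\Delta_\Sigma\Sigma\perp\mathcal L$, this inner product equals
$$\langle\Delta_\Sigma\widehat\Sigma,Y\rangle-\langle\Delta_\Sigma(\widehat\Sigma-\Sigma),Z_\Sigma\rangle-\langle\Delta_\Sigma(\widehat\Sigma-\Sigma),U\rangle+\langle U\widehat\Sigma,Y-Z\rangle.$$
The gain $Z_\Sigma$ vanishes on the rows $t\ge\tau$, so the first term equals $-\sqrt k\,\|\Xi\|_2/30$. For the other terms, use
$$\|\Delta_\Sigma\|_\infty\le\tfrac32,\qquad\|Z_\Sigma\|_1=\tfrac k2,\qquad\|\widehat\Sigma-\Sigma\|_2\le\sqrt n\,\theta\le2C_2\sqrt k,\qquad\|Y-Z\|_2\le\sqrt k.$$
The inner product is then at most
$$k\Big(-\frac{1}{30\sqrt8}+\theta+(3C_2+2)\delta\Big).$$
This is negative for $\delta$ small and $C_1$ large, which is a contradiction.

With probability at least $1/72$, every solution of (5), for every $(q,r_1,r_2)$, thus satisfies $\|Z-Z_\Sigma\|_2^2>\delta^2k$. Since $\Sigma\succeq I/2$, (2) gives $\mathcal R(\phi,\Sigma)\ge c\,T^2/N$. $\blacksquare$
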